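# CONVERGENCE RATE OF THE CASCADE SUPPORT VECTOR MACHINE, WITH AND WITHOUT MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Cascade support vector machine trains on k subsets of the data, merges the resulting support vectors, and feeds them back for another pass. We determine how many passes it needs in the worst case. The setting is hard-margin training with exact solvers, on data of any dimension that lie in the unit ball and have margin γ. Let ε be the relative accuracy sought in the dual objective, and let T = 1/(γ²ε) be large.

With a random split drawn once, the answer is Θ(T), with constants independent of k. The Cascade can misclassify 99% of its training set for Ω(1/γ²) passes, so a whole pass can achieve no more than a constant number of perceptron updates.

Two natural repairs fail separately. Feeding back every support vector ever found leaves the answer at Θ(T), provided T ≥ k⁴. Drawing a fresh split in each pass gains at most a factor O(log T). Together they succeed. With fresh splits and the support vectors of the last h passes, the expected number of passes is O(T/h² + T^{1/3}). For every h, this is tight up to a factor O(log T).

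## RELATED DOCUMENTS

This paper concerns the method of H. P. Graf, E. Cosatto, L. Bottou and V. N. Vapnik, "Parallel Support Vector Method and Apparatus", U.S. Patent 8,135,652, 2012, called "the patent" below. The method also appears in their paper with I. Durdanovic, "Parallel Support Vector Machines: The Cascade SVM", NIPS 17, 2004.

## FIELD

The subject is the complexity of parallel training methods that use support vector machines (SVMs) as filters.

## BACKGROUND

Theorem 3 of the patent states that a Cascade reaches the optimum in finite time. It gives no rate, although the patent reports that one pass is often enough in practice. A pass solves 2k−1 quadratic programs and may bring in any number of new support vectors. One might therefore expect a much better guarantee than for methods that add one vector at a time.

Those methods are well understood. The perceptron makes O(1/γ²) updates, as shown in A. Novikoff, "On convergence proofs on perceptrons", 1962. Greedy methods reach accuracy ε in O(T) steps; see M. Bădoiu and K. Clarkson, "Smaller core-sets for balls", SODA 2003, and B. Gärtner and M. Jaggi, "Coresets for polytope distance", SoCG 2009. Theorem 4(a) below adapts their argument and is not claimed as a new idea. A lower bound Ω(1/ε) for a bundle method is given in A. Saha, X. Zhang and S. V. N. Vishwanathan, arXiv:0909.1334. The lower bounds in this line of work concern one new vector or cut per step and do not apply to a Cascade.

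Distributed training has been examined under adversarial splits. M.-F. Balcan, A. Blum, S. Fine and Y. Mansour, arXiv:1204.3514, show that passing a perceptron between two parties, each holding one class, can take Ω(1/γ²) rounds. H. Daumé III, J. Phillips, A. Saha and S. Venkatasubramanian, arXiv:1202.6078, remark that exchanging support vectors can take linearly many rounds. Theorem 5 below is an elementary example in the same spirit. Our main lower bounds must work with a random split, where the subsets are statistically alike.

Wolfe's method, which inserts one point at a time, can take exponentially many steps. This is shown in J. De Loera, J. Haddock and L. Rademacher, STOC 2018, and Y. Disser and N. Mosis, arXiv:2611.12680. Like the latter, we let one coordinate carry an objective while the others act as penalties. The idea of resetting a gadget before a random process can complete it appears in O. Friedmann, T. Hansen and U. Zwick, "Subexponential lower bounds for randomized pivoting rules for the simplex algorithm", STOC 2011.

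Combining sampling with memory goes back to K. Clarkson, J. ACM 42, 1995. Theorem 4(b) uses the exchange argument of B. Gärtner and E. Welzl, "A simple sampling lemma", Discrete Comput. Geom. 25, 2001. The rate γ^{−2/3} also occurs as a lower bound in G. Kornowski and O. Shamir, arXiv:2412.06990. That bound counts matrix-vector products and does not cover exact SVM solves.

We know of no earlier margin-dependent lower bound for a randomly split Cascade, and of no earlier trade-off between its memory and its number of passes.

## SUMMARY

FIG. 1 lists the main results. They show that the best rate that can be attached to the patent's Cascade, in terms of γ and ε, is that of the simplest greedy method. They also show how much is gained by memory and by fresh splits.

The lower bounds for random splits come from one construction. The negative vectors form a ladder that descends toward the positive class. A rung becomes useful only when large groups of positive vectors are present together. A random split scatters these groups, and the filtering completes only the groups needed for the next rung.

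A separate planar example shows that, for a worst-case split, no rewiring of the optimizations helps, as long as each reads at most one training subset, taken whole.

## BRIEF DESCRIPTION OF THE DRAWINGS

**FIG. 1** gives the worst-case expected number of passes for large T, in the model defined below. All constants are absolute.

| Feedback | Fixed random split | Fresh random splits |
|---|---|---|
| Final support vectors only | Θ(T) | Ω(T/log T) and O(T) |
| First-layer support vectors of the last h passes, 1 ≤ h ≤ ∞ | Θ(T), if T ≥ k⁴ | Ω(T/(h² log T) + (T/log T)^{1/3}) and O(T/h² + T^{1/3}) |

**FIG. 2** shows the weights on four groups in a ladder with eight rungs and two alternating colors. The symbol ● marks a heavy weight, ○ a light weight and + a release weight.

| Time | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|
| G({4,…,7}, 0) | ○ | | ○ | + | ● | ● | ● | ● |
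| G({4,…,7}, 1) | | ○ | | ○ | ● | ● | ● | ● |
| G({2,3}, 0) | ○ | + | ● | ● | | | | |
| G({2,3}, 1) | | ○ | ● | ● | | | | |

## DETAILED DESCRIPTION

### The optimization

A training set Ω is a finite list of vectors xᵢ in the unit ball, with labels yᵢ = ±1. Repetitions are allowed. Its *margin* γ is the distance between the convex hulls of the two classes. Throughout,

$$k\ge2,\qquad 0<\gamma\le\tfrac14,\qquad 0<\varepsilon\le\tfrac12,\qquad T=\frac1{\gamma^2\varepsilon}.$$

For U ⊂ Ω let

$$W(U)=\max\Big\{\sum_{i\in U}\alpha_i-\tfrac12\Big\|\sum_{i\in U}\alpha_iy_ix_i\Big\|^2:\ \alpha\ge0,\ \sum_{i\in U}\alpha_iy_i=0\Big\}.$$

An optimization finds a maximizer and outputs the set Sv(U) of vectors with αᵢ > 0. Our results hold however ties between maximizers are broken. Clearly W is monotone and W(Sv(U)) = W(U).

We use the following standard facts; see K. Bennett and E. Bredensteiner, "Duality and geometry in SVM classifiers", ICML 2000. Suppose U contains both classes and their hulls are at distance d.

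- The maximizers α are exactly 2/d² times the convex coefficients of closest pairs of points in the two hulls. Thus W(U) = 2/d² and Σαᵢ = 2W(U).
- There is a unique classifier f_U(x) = w·x + b that minimizes ½‖w‖² subject to yᵢf_U(xᵢ) ≥ 1 on U. The minimum equals W(U), and each class has a vector whose constraint is tight.

A vector *violates* f if yᵢf(xᵢ) < 1. We write W\* = W(Ω) = 2/γ². No optimal multiplier exceeds 2/γ², so the results also hold with the patent's bound αᵢ ≤ C whenever C ≥ 2/γ².

### The Cascade

In pass p, the set Ω is split into D₁,…,D_k. The first layer computes Sv(B_p ∪ D_j) for each j, where B_p is the feedback and B₁ is empty. The outputs are merged and optimized in pairs along any binary tree, ending in a set S_p.

The ordinary Cascade has B_{p+1} = S_p, and we call this *memory 0*. With *memory h*, for 1 ≤ h ≤ ∞, the set B_{p+1} is the union of all first-layer outputs of the last h passes. In every case

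$$W(S_{p-1})\le W(B_p)\le W(B_p\cup D_j)\le W(S_p).\tag{1}$$

A *random split* sends each vector to a uniformly random subset, independently. It is *fixed* if it is drawn once, and *fresh* if it is drawn independently in every pass.

Let P be the first p with W(S_p) ≥ (1−ε)W\*. Upper bounds are conditional on the first pass having a subset that contains both classes. Without this a fixed split never produces any output.

### Ladders

The space has one coordinate called *height* and one further coordinate for each element i of a finite set of *tags*. The positive vectors are the origin o and the unit vectors eᵢ, which we identify with the tags. All of them have height zero.

The negative vectors are called *states*. A state s is a vector x_s = (z_s, a_s), with height z_s > 0 and a weight a_{s,i} ≥ 0 on each tag.

Fix integers H ≥ 2, L ≥ 1 and N = 2^m ≥ 4 such that

$$NLH^2\le10^{-11}\,T.\tag{2}$$

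We make no attempt to optimize constants. Put

$$\sigma=\frac{4\varepsilon\gamma}{N},\qquad \omega=\gamma\sigma=\frac4{NT}.$$

Each state has a *time* t ∈ {0,…,N−1} and a *color* in {0,…,H−1}. Its height is

$$z_s=\gamma+\sigma\,(N-1-t+\varphi_s),$$

with an offset 0 ≤ φ_s ≤ ½ specified below. All heights lie in [γ, 3γ].

Bisect {0,…,N−1} repeatedly. An *interval of level ℓ*, for 1 ≤ ℓ ≤ m, is a right half produced in the ℓ-th round. It has length N2^{−ℓ}. An interval I is *pending* at time t if t lies in the corresponding left half. Two facts follow.

- At each level, exactly one interval contains t or is pending at t.
- If t′ > t, some interval I pending at t contains t′, and t′ − t ≤ 2|I| − 1.

For each interval I of level ℓ and each color χ, create a group G(I,χ) of r_ℓ new tags. Set

$$r_\ell=320L\ell,\qquad \beta_\ell=\frac{2^{-\ell/2}}{10Hr_\ell},\qquad \lambda_\ell=\frac{5000H\,2^{-\ell/2}}{T}.$$

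A state of time t and color χ has the following weights on the groups of I.

- If t ∈ I, every tag of every group has the *heavy* weight β_ℓ.
- If I is pending at t, every tag of G(I,χ) has the *light* weight λ_ℓ.
- If moreover t = min I − 1, every tag of the other groups has the *release* weight λ_ℓ/H.

All other weights on groups are zero.

The heavy weights of a state sum to at most Σ2^{−ℓ/2}/10 < ¼. By (2), its light and release weights sum to at most 2Σr_ℓλ_ℓ < 3·10⁷LH/T < ⅛. Their squares sum to at most

$$2\sum_\ell r_\ell\lambda_\ell^2\le3.2\cdot10^{10}\,\frac{LH^2}{T^2}\le\frac\omega8.\tag{3}$$

**The rotating ladder.** This set has one state for each time t, with color t mod H and offset 0.

Its mechanism can be read from FIG. 2. The missing tags of a light group hide all the states in that group's interval. One pass collects these tags. By then the color has changed, and they are forgotten before that color returns.

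**The keyed ladder.** Unlimited memory never forgets a group. This second set instead uses the fixed split to give each subset a permanent color, so that a light group is never collected in full before its release.

Take H = 2 and L = 1, and let N be the largest power of two satisfying (2). Put κ = ⌊k/2⌋ and q = ⌈k ln(100kN)⌉. For 1 ≤ j ≤ κ and 0 ≤ t ≤ N, create a *key* Q(t,j) of new tags. The key Q(0,j) is a single tag, called token j. Every other key has q tags.

There is a state (t,K) for each time t and each K ⊂ {1,…,κ}. If K is empty, it has color 0 and offset ½. Otherwise it has color 1 and offset (κ−|K|)/(4κ). Besides its weights on the groups, it has

- the heavy weight β₀ = 1/(8κq) on each tag of Q(t,j), for j ∈ K;
- the light weight λ₀ = 16κqω on each tag of Q(t,j) and Q(t+1,j), for j ∉ K.

Its other weights on keys are zero.

Suppose T ≥ k⁴. Then κ⁴q³ = O(T^{7/4} log³T), while ω = O(T^{−2}). So once T exceeds an absolute constant, the squares of the light weights on keys sum to at most

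$$2\kappa q\lambda_0^2=512(\kappa q)^3\omega^2\le\frac{\omega}{8\kappa}.\tag{4}$$

The weights on keys then sum to at most ⅛ + 32(κq)²ω ≤ ¼.

**Properties of both ladders.** The weights of a state sum to less than ⅝. Hence ‖x_s‖² ≤ 9γ² + 25/64 < 1, and the point (0,a_s) lies in the positive hull. The margin therefore equals the least height, which is γ.

Each tag appears once in Ω. The origin and the states are repeated so often that, with probability at least 0.99, every subset in each of the first N passes contains a copy of each of them. Call this event *coverage*. We do not distinguish between copies.

A state of time t < N/4 has height at least γ(1+3ε). Consequently

$$W(U)\le\frac{W^*}{(1+3\varepsilon)^2}<(1-\varepsilon)W^*\quad\text{if all states in }U\text{ have time below }N/4.\tag{5}$$

### Formal statements and proofs

Below, c > 0 and T₀ are absolute constants.

**Lemma 1.** Let U be a subset of a ladder that contains o and a state s. Let M be the set of tags missing from U. Suppose that every other state s′ in U satisfies

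$$z_s(z_{s'}-z_s)+\sum_{i\in M}a_{s,i}\,(a_{s',i}-a_{s,i})>0.\tag{6}$$

Then Sv(U) consists of o, the state s, and exactly those tags of U on which s has positive weight.

**Proof.** Let u = Σ_{i∉M} a_{s,i}eᵢ. This point lies in the positive hull of U. The vector v = x_s − u is orthogonal to every positive vector in U, and (6) says that v·x_{s′} > v·x_s = ‖v‖².

Take u′ in the positive hull and x′ in the negative hull. Then v·(x′−u′) ≥ ‖v‖², with equality only if x′ puts all its weight on s. By Cauchy–Schwarz, (u,x_s) is the only closest pair, and no other state has a positive coefficient. The convex coefficients of u are unique. They are a_{s,i} on each tag i ∉ M and a positive remainder on o. ∎

**Lemma 2.** Let s have time t and color χ. Suppose that

1. U contains every tag on which s is heavy;
2. for every interval I pending at t, of level ℓ, at least r_ℓ/16 tags of G(I,χ) are missing from U.

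Then Σ_{i∈M} a²_{s,i} ≤ ω/4, and (6) holds for every state s′ of time t′ ≠ t.

**Proof.** The first assertion follows from condition 1, (3) and (4).

If t′ < t, then z_s(z_{s′}−z_s) ≥ γσ/2 = ω/2. All weights are nonnegative, so (6) holds.

If t′ > t, let I be the pending interval containing t′, and let ℓ be its level. Then z_s − z_{s′} ≤ 2σ|I|, so

$$z_s(z_{s'}-z_s)\ge-6\omega N2^{-\ell}=-24\cdot2^{-\ell}/T.$$

On G(I,χ), the state s is light and s′ is heavy. By condition 2,

$$\sum_{i\in M}a_{s,i}a_{s',i}\ge\frac{r_\ell\lambda_\ell\beta_\ell}{16}>31\cdot2^{-\ell}/T.$$

Finally, ω/4 = 1/(NT) ≤ 2^{−ℓ}/T. Since 31 > 24 + 1, (6) holds. ∎

Say that a split *scatters* a group of r tags if every subset misses at least r/16 of them. To bound the chance of failure, pair up the tags. Each pair is separated with probability at least ½, independently, and every subset misses a tag of each separated pair. The expected number of separated pairs is at least r/4. The Chernoff bound Pr[X ≤ EX/2] ≤ e^{−EX/8} therefore gives

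$$\Pr[\text{the group is not scattered}]\le e^{-r/64}.\tag{7}$$

**Lemma 3.** Run the Cascade with memory h on a rotating ladder with H = min(max(h,1)+1, N). Assume coverage. Assume also that, for each t < N and each I pending at t, the split of pass t+1 scatters G(I, t mod H).

Then for every t < N, both S_{t+1} and the union of the first-layer outputs of pass t+1 consist of o, state t, and all tags on which state t has positive weight. In particular P > N/4.

**Proof.** We use induction on t and check the conditions of Lemma 2 for each first-layer input of pass t+1.

If an interval I contains t, then t ≥ 1, and either t−1 ∈ I or t−1 = min I − 1. In both cases state t−1 has positive weight on all groups of I. Their tags are therefore in the feedback, which gives condition 1.

Now let I be pending at t. Every earlier time is below min I − 1. So an earlier state has positive weight on G(I, t mod H) only if it has color t mod H. By the choice of H, this is not the color of any pass that contributes to the feedback. The feedback thus has no tag of this group, and scattering gives condition 2.

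By Lemmas 1 and 2, each first-layer optimization outputs o, state t, and the tags of its input that have positive weight. Every tag lies in some subset, so the union is as stated. Later layers see only one state, and by Lemma 1 they drop none of these tags. The bound on P follows from (5). ∎

**Theorem 1 (ordinary Cascade).** Let T ≥ T₀. There is a training set of margin γ on which the ordinary Cascade with a fixed random split has P > cT, with probability at least 9/10.

On this event, every optimization in the first cT passes outputs only O(log²T) distinct vectors. For ε = ½, the set can be chosen so that, on the same event, the classifier of S_p misclassifies at least 99% of Ω for every p ≤ cT.

**Proof.** Use the rotating ladder with H = 2, L = 1 and the largest N allowed by (2). Then N = Θ(T). There are 2^ℓ groups of level ℓ. By (7), the probability that some group is not scattered is at most Σ_{ℓ≥1} 2^ℓe^{−5ℓ} < 0.02. So Lemma 3 applies with probability at least 0.97.

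A state has positive weight on at most 2Σr_ℓ = O(log²T) tags, which bounds the outputs.

Let ε = ½ and p ≤ N/4. The set S_p contains every tag on which its state has positive weight. Its separating hyperplane is therefore horizontal, at half the height of that state, which is at least 5γ/4. The last state has height γ and falls on the positive side. Add copies of it until they make up 99% of Ω. This affects no step of the argument. ∎

**Theorem 2 (memory with a fixed split).** Let T ≥ max(T₀, k⁴). There is a training set of margin γ such that, with probability at least 9/10 over a fixed random split, P > cT for every memory 1 ≤ h ≤ ∞.

**Proof.** Use the keyed ladder, for which N = Θ(T). The subset holding token j is the *owner* of j. Let K(D) be the set of indices that a subset D owns. Give D color 0 if K(D) is empty and color 1 otherwise.

*The good event.* At least k/2 subsets have color 0. At least k/8 have color 1, except with probability below 0.01. Indeed, this is certain for k ≤ 8, and for k ≥ 9 the probability of failure is at most

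$$\binom{k}{\lfloor k/8\rfloor}8^{-\kappa}\le(8e)^{k/8}\,8^{-(k-1)/2}\le\sqrt8\,(0.52)^k<0.01 .$$

Condition on such a placement of the tokens. The other tags remain independent. We require two further properties.

- (A) In each group G(I,χ), at least 1/16 of the tags lie in subsets of color 1−χ. By the Chernoff bound, this fails with probability at most Σ2^ℓe^{−r_ℓ/64} < 0.02.
- (B) Each key Q(t,j) has a tag in the owner of j. This fails with probability at most Nκe^{−q/k} ≤ 0.01.

So (A), (B) and coverage hold together with probability at least 0.95. Assume them.

*The invariant.* We prove by induction on t < N that, in pass t+1, Lemma 1 applies to the input of each subset D with s = (t,K(D)). Write K = K(D), and let χ be the color of D. We use the fact that a tag cannot enter the feedback until its own subset has output it.

If I contains t, all states of time t−1 have positive weight on all groups of I. Those tags were output in pass t and are in the feedback.

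Let I be pending at t. Before time t, only states of color χ have positive weight on G(I,χ). Hence no tag of this group lying in a subset of color 1−χ has ever been output. All such tags are missing from the input of D. By (A), condition 2 of Lemma 2 holds.

Next consider a key Q(t,j) with t ≥ 1. The only earlier states with positive weight on it are the states (t−1,K′) with j ∉ K′. So every subset except the owner output its part of this key in pass t, and the owner's part has never been output. By (B), the input of D contains all of Q(t,j) if and only if j ∈ K. For t = 0 this equivalence holds by definition. This completes condition 1.

Lemma 2 now gives (6) for states of other times. There remain the states s′ = (t,K′) with K′ ≠ K.

- If K′ has an element j ∉ K, some tag of Q(t,j) is missing. It contributes λ₀β₀ = 2ω to Σ_{i∈M} a_{s,i}a_{s′,i}. The height term is at least −3ω/2. The left side of (6) is thus at least 2ω − 3ω/2 − ω/4 > 0.
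- If K′ is empty, the offset of s′ exceeds that of s by more than ¼. The height term exceeds ω/4, so (6) holds.
- If K′ is a nonempty proper subset of K, the two states have the same weights on all groups. These contribute zero to (6). The height term is at least ω/(4κ), and by (4) the keys contribute at least −ω/(8κ).

This proves the invariant. All states in S_{t+1} therefore have time t, and (5) gives P > N/4. ∎

**Theorem 3 (fresh splits).** Let T ≥ T₀ and 0 ≤ h ≤ ∞. There is a training set of margin γ on which the Cascade with memory h and fresh random splits satisfies, with probability at least 9/10,

$$P>c\left(\frac{T}{\max(h,1)^2\log T}+\Big(\frac{T}{\log T}\Big)^{1/3}\right).$$

**Proof.** Use the rotating ladder with L = m and with H as in Lemma 3. Take the largest N = 2^m for which (2) holds.

Doubling N multiplies NmH² by at most 16, so NmH² ≥ 10^{−11}T/16. Also m ≤ log₂T. Since H ≤ 2max(h,1) and H ≤ N, the number N is at least a constant times each of the two terms in the statement.

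Lemma 3 requires at most Nm scattering events. By (7), each fails with probability at most e^{−5m}, and m2^me^{−5m} < 0.02. So P > N/4 with probability at least 0.97. ∎

We turn to the upper bounds. Fix optimal multipliers α\* for Ω, and put

$$g_p=W^*-W(S_p),\qquad \delta_p=g_{p-1}-g_p.$$

For p ≥ 2, let A_p be the sum of the multipliers α\*ᵢ over the vectors that violate the classifier of B_p ∪ D₁.

**Lemma 4.** For every p ≥ 2, we have g_p ≤ A_p√(32δ_p).

**Proof.** Let U ⊂ U′, where U contains both classes, and let their classifiers be (w,b) and (w′,b′). The second is feasible for U, so w·(w′−w) ≥ 0. This gives ‖w′−w‖² ≤ 2(W(U′)−W(U)). Evaluating both classifiers at a tight vector of each class in U gives |b′−b| ≤ ‖w′−w‖. Hence

$$|f_{U'}(x)-f_U(x)|\le\sqrt{8\,(W(U')-W(U))}\qquad\text{for }\|x\|\le1.\tag{8}$$

Let f_j be the classifier of B_p ∪ D_j. Apply (8) with U = B_p and use (1). It follows that f₁ and f_j differ by at most √(32δ_p) on the unit ball. Every training vector satisfies its constraint for some f_j. Therefore 1 − yᵢf₁(xᵢ) ≤ √(32δ_p) for all i.

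The number W\* is the minimum over all classifiers of the Lagrangian with multipliers α\*. Evaluating the Lagrangian at f₁ gives

$$W^*\le W(B_p\cup D_1)+\sum_i\alpha_i^*\big(1-y_if_1(x_i)\big)\le W(S_p)+A_p\sqrt{32\delta_p}.\qquad∎$$

**Theorem 4 (upper bounds).** Let Ω have margin γ, and condition on a first pass in which some subset contains both classes.

(a) For any splits and any memory, P = O(T). At most 16/γ² passes end with a classifier that makes a training error.

(b) For fresh random splits and memory 1 ≤ h ≤ ∞, we have E[P] = O(T/h² + T^{1/3}).

**Proof.** Let θ range over those of W\*, W\*/2, W\*/4, … that exceed εW\*. *Phase θ* consists of the passes p ≥ 2 with θ/2 < g_{p−1} ≤ θ. These passes are consecutive, and each of the passes 2,…,P lies in a phase. There are O(log(1/ε)) phases, which is O(T^{1/3}).

Suppose the first n passes of a phase all end with g_p > θ/2. Their gains δ_p sum to at most θ/2. Lemma 4 and Hölder's inequality give

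$$n(\theta/2)^{2/3}\le\sum A_p^{2/3}(32\delta_p)^{1/3}\le\Big(\sum A_p\Big)^{2/3}(16\theta)^{1/3},$$

where the sums run over these n passes. Thus

$$n^{3/2}\le\frac8{\sqrt\theta}\sum A_p.\tag{9}$$

Put X_θ = 256(W\*)²/θ. These numbers form a geometric progression with ratio 2 whose largest term is O(T).

(a) Since A_p ≤ 2W\*, inequality (9) gives n ≤ X_θ. A phase thus has at most X_θ + 1 passes, and summing gives P = O(T).

Suppose the classifier of S_p misclassifies x. Apply (8) to S_p and to a first-layer input of pass p+1 that contains x. This gives δ_{p+1} ≥ ⅛, which can happen at most 8W\* = 16/γ² times.

(b) Call a vector *new* in pass p if it lies in a first-layer output of that pass but not in B_p. Let Z_p be the sum of α\*ᵢ over the new vectors. We claim that

$$E[A_p\mid\text{earlier passes}]\le E[Z_p\mid\text{earlier passes}].\tag{10}$$

Vectors in B_p contribute to neither side. For x ∉ B_p, let V_j be the event that x violates the classifier of B_p ∪ (D_j∖{x}). This event is independent of where x is sent, and its probability π is the same for all j.

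The vector x counts in A_p exactly when V₁ holds and x ∉ D₁. This has probability at most π.

If V_j holds and x ∈ D_j, then x is a support vector of B_p ∪ D_j. Otherwise deleting x would leave W unchanged, and by uniqueness it would leave the classifier unchanged, contradicting V_j. These k events are disjoint, and each has probability π/k. So x is new with probability at least π. This proves (10).

Now let n be the length of phase θ minus one, or zero if the phase is empty. A new vector stays in the feedback for the next h passes. It is therefore new at most 1 + n/h times in the phase, and the sum of Z_p over the phase is at most 2W\*(1 + n/h).

Whether pass p belongs to the phase is determined by the earlier passes, so (10) can be summed over the phase. Let ν = E[n], which is finite by (a). Jensen's inequality and (9) give

$$\nu^{3/2}\le E[n^{3/2}]\le\sqrt{X_\theta}\,(1+\nu/h).$$

If ν ≤ h, this yields ν ≤ (4X_θ)^{1/3}. Otherwise it yields ν ≤ 4X_θ/h². Summing over the phases proves (b). ∎

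The last result allows other arrangements of the optimizations, but uses a worst-case split.

**Definition 1.** A *filter network* on fixed subsets D₁,…,D_k is a sequence of layers of optimizations. Each optimization receives at most one subset D_j, taken whole, together with any vectors output in earlier layers. The width is unlimited, and the wiring may depend on the data.

This includes the patent's FIGS. 5 and 9, with any number of feedback passes.

**Theorem 5 (arbitrary wiring).** Let T ≥ T₀. There is a planar training set of margin γ, split into k equal subsets that each contain both classes, with the following property. In every filter network, the union U of all outputs of the first cT layers has W(U) < (1−ε)W\*.

**Proof.** The example imitates slow alternating projections between two convex sets. Put N = ⌊T/40⌋. For s = 0,…,N, let

$$\eta_s=\frac\gamma2\Big(1+8\varepsilon(1-s/N)^2\Big),\qquad x_s^\pm=\Big(\frac sN-\frac12,\ \pm\eta_s\Big),$$

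where x_s^± has label ±1. These vectors lie in the unit disk and have margin γ. A subset of type + holds all positive vectors and x₀⁻. A subset of type − holds all negative vectors and x₀⁺. Let Ω consist of k such subsets, with both types occurring.

We show by induction that layer t outputs only vectors of index at most t. This is clear for an optimization that reads no subset. By symmetry, it remains to consider one that reads a subset of type +. Its negative inputs have index at most t−1.

Let (u,v) be a closest pair, with u in the positive hull. Then u lies on the polygonal line through x₀⁺,…,x_N⁺, since otherwise it could be moved down. The slopes of this line are at most 8εγ in absolute value. The vertical distance from u to v is at most 5γ.

If u were more than 40εγ² to the right of v, moving u left along the line would shorten the distance. Since 40εγ² ≤ 1/N, the point u is not to the right of x_t⁺. The line is strictly convex at its vertices, so every convex representation of u uses only indices at most t. This completes the induction.

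Vectors of index at most N/2 have 2η_s ≥ γ(1+2ε). The outputs of the first N/2 layers therefore give W(U) ≤ W\*/(1+2ε)² < (1−ε)W\*. ∎

### Scope

All bounds are worst-case bounds on passes or layers. They do not count the work inside an optimization, which can grow with the memory. The ladders use the linear kernel, repeated vectors and a dimension that grows with T. The keyed ladder has a number of states exponential in k. For fresh splits, the logarithmic gap between Theorems 3 and 4 remains open.

## WHAT IS CLAIMED

For exact hard-margin training in the model above, and for T at least an absolute constant:

1. With a fixed random split, the worst-case number of passes of the ordinary Cascade is Θ(T) for every k ≥ 2 (Theorems 1 and 4).
2. Claim 1 remains true with any amount of memory, provided T ≥ k⁴ (Theorems 2 and 4).
3. With fresh random splits, the ordinary Cascade can still need Ω(T/log T) passes (Theorem 3).
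4. With fresh random splits and memory h ≥ 1, the expected number of passes is O(T/h² + T^{1/3}). This is tight up to a factor O(log T) (Theorems 3 and 4).
5. With a worst-case split, every filter network needs Ω(T) layers, already in the plane (Theorem 5).
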